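\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sharp noise thresholds for min-min and min-max problems\\ with H\"older-gradient value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the inner problem must be solved to find a point with $\E\|\nabla f\|\le\eps$ for a non-convex value function $f(x)=\min_y\Phi(x,y)$ on $\R^n$. The problem is accessed only through an inner solver with adversarial errors. We assume that $\nabla_x\Phi$ is $\ell$-Lipschitz in $x$, that $\nabla f$ is H\"older-continuous with exponent $\nu\in(0,1]$ and constant $L_\nu$, and that $\theta=\ell\eps^{1/\nu-1}L_\nu^{-1/\nu}\le1$. Suppose that the bound $\Delta$ on the initial gap is at least a large multiple of $\eps^2/\ell$ and that the budget of $Q$ calls exceeds an explicit polynomial in the problem parameters. Put $q=\min\{1,(\ln Q)/n\}$. Up to factors depending only on $\nu$, the largest admissible error is $(q+\sqrt{q\theta})\,\eps^2/\ell$ if the solver reports only a value, and $(q+\theta)\,\eps^2/\ell$ if it reports the function $\Phi(\cdot,y)$ at an approximate solution $y$. For min-max problems the corresponding levels are $\theta\sqrt q\,\eps^2/\ell$ and $\theta\,\eps^2/\ell$. The first level is attained by a comparison-based Gaussian search that does not know $\nu$ or $L_\nu$. Its two-point version makes $O(n\ell\Delta/\eps^2)$ calls and tolerates this level with $q=1/n$. The matching min-min lower bounds are built from the distance to a Poisson point process.

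\medskip
\noindent\textbf{Keywords:} zeroth-order optimization $\cdot$ non-convex problem $\cdot$ inexact oracle $\cdot$ min-min problem $\cdot$ lower bounds
\end{abstract}

\section{Introduction}

A common source of noise in zeroth-order optimization is that the objective is itself the optimal value of an inner problem,
\begin{equation}\label{eq:value}
f(x)=\min_{y\in Y}\Phi(x,y)\qquad\text{or}\qquad f(x)=\max_{y\in Y}\Phi(x,y).
\end{equation}
The inner solver is stopped at some accuracy $\delta$, and its error is a bias that repeated calls do not remove. The value function is also less smooth than $\Phi$. For example, $\min_y(xy+y^4/4)=-\frac34|x|^{4/3}$, and the derivative of this function is H\"older-continuous only with exponent $1/3$. Bolte, Glaudin, Pauwels and Serrurier \cite{BGPS} developed first-order methods for min-min and min-max problems on the basis of such H\"older continuity.

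Motivated by these problems, Shibaev, Dvurechensky and Gasnikov \cite{SDG} analyzed a zeroth-order method for noisy functions with $\nu$-H\"older gradient. To make the gradient norm at most $\eps$ in mean square, their bounds on the number of steps and on the noise are
\begin{equation}\label{eq:sdg}
N=O\big(n^{2+\frac{1-\nu}{2\nu}}\,\eps^{-\frac2\nu}\big),\qquad
\delta=O\big(\eps^{\frac{3+\nu}{2\nu}}\,n^{-\frac{3+7\nu}{4\nu}}\big).
\end{equation}
They offer the second bound as a rule for choosing the inner accuracy. They leave open the weakest possible condition on $\delta$ and its trade-off with the number of calls. In this paper we find the necessary and sufficient inner accuracy as a function of the number of calls. The answer differs between the two problems in \eqref{eq:value}.

\medskip
\noindent\textbf{Related works.}
The Gaussian smoothing analysis used in \cite{SDG} is due to Nesterov and Spokoiny \cite{NS}, whose method needs $O(n\eps^{-2})$ exact values when the gradient is Lipschitz-continuous. Xia and Yuan \cite{XY} show that this order is optimal under conditions on the accuracy and the dimension. For general $\nu$-H\"older gradients, $\Omega(\eps^{-1-1/\nu})$ calls are needed even with an exact first-order oracle once $n\ge\lceil4+3/\nu\rceil$ \cite{ZLS}.

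Matching or nearly matching bounds on admissible adversarial noise are known for convex Lipschitz problems \cite{RL}, for second-order stationary points of functions with Lipschitz Hessian \cite{JLGJ}, and for highly smooth problems \cite{Log}. The lower bounds in these papers let the oracle give an uninformative answer whenever concentration of measure makes that answer legal. We use the same principle. The upper bounds rest on gradient estimates, whose accuracy under noise is compared in \cite{BCCS}. Inexact first-order oracles arising from inner problems, and the view of H\"older continuity as inexact Lipschitz continuity, are treated in \cite{DGN,Dv}. We know of no earlier work that determines the admissible noise for min-min value functions.

The method we analyze is not new. It is the evolution strategy with rescaled mutations, which Beyer \cite{Beyer} studied on a model objective with random noise. When its two step sizes coincide, it is a direct search of the type analyzed in \cite{BGR}.

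\medskip
\noindent\textbf{Our contributions.}
Let $\nabla_x\Phi$ be $\ell$-Lipschitz in $x$, let $\nabla f$ be $\nu$-H\"older with constant $L_\nu$, and let $f(0)-\inf f\le\Delta$. For a budget of $Q$ calls put
\begin{equation}\label{eq:thetaq}
\theta=\frac{\ell\,\eps^{1/\nu-1}}{L_\nu^{1/\nu}},\qquad q=\min\Big\{1,\frac{\ln Q}{n}\Big\}.
\end{equation}
We assume $\theta\le1$, which for $\nu<1$ holds for all small $\eps$. We also assume $\Delta\ge C\eps^2/\ell$. Our criterion is $\E\|\nabla f(\hat x)\|\le\eps$, a first moment where \cite{SDG} uses the second.

Our main result is that for a min-min problem observed through noisy values, and for every budget $Q\ge(Cn\ell\Delta/\eps^2)^2$, the largest admissible noise is
\begin{equation}\label{eq:main}
\delta^*\asymp\frac{\eps^2}{\ell}\big(q+\sqrt{q\theta}\big),
\end{equation}
with constants depending only on $\nu$. With two values per step, and suppressing $\ell$, $L_\nu$ and $\Delta$ as in \eqref{eq:sdg}, we obtain
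\[
N=O\big(n\eps^{-2}\big)\qquad\text{whenever}\qquad
\delta\lesssim\frac{\eps^2}{n}+\frac{\eps^{\frac{1+3\nu}{2\nu}}}{\sqrt n}.
\]
Sufficiency of the first term in \eqref{eq:main} follows from the usual analysis of direct search. The new parts are the sufficiency of the second term and the lower bound. We also show that the threshold becomes $(q+\theta)\eps^2/\ell$ if the solver reveals the whole function $\Phi(\cdot,y)$ at its approximate solution. So for $\theta\le q$, gradients do not raise the order of the admissible inner error.

For comparison we treat min-max problems, with budgets $Q\ge(Cn\ell\Delta/(\theta\eps^2))^2$. Their thresholds are $\theta\sqrt q\,\eps^2/\ell$ for values and $\theta\eps^2/\ell$ for solutions. At fixed $q$ these scale as $\eps^{1+1/\nu}$, whereas \eqref{eq:main} scales as $\eps^2$ for every $\nu$.

Section~\ref{sec:prelim} defines the oracles and collects technical lemmas. Section~\ref{sec:upper} proves the convergence bounds, and Section~\ref{sec:lower} proves the lower bounds.

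\section{Inner problem oracles, Gaussian smoothing}\label{sec:prelim}

\subsection{Definitions}

The norm is Euclidean, and $u,u_1,u_2,\dots$ are independent $\mathcal N(0,I_n)$ vectors. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and may change from line to line. We minimize $f:\R^n\to\R$ under two assumptions.

\begin{assumption}\label{as:holder}
The function $f$ is differentiable, $f(0)-\inf f\le\Delta$, and for some $\nu\in(0,1]$ and $L_\nu>0$,
\[
\|\nabla f(x)-\nabla f(x')\|\le L_\nu\|x-x'\|^\nu\qquad\text{for all }x,x'\in\R^n.
\]
\end{assumption}

\begin{assumption}\label{as:inner}
The function $f$ has one of the forms \eqref{eq:value}, called the min-min case and the min-max case. The set $Y$ is arbitrary, the extremum is attained, and every function $\Phi(\cdot,y)$ has $\ell$-Lipschitz gradient, where $\ell>0$.
\end{assumption}

We call the functions $\Phi(\cdot,y)$ \emph{branches}. There are two natural models of an inner solver.

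\begin{definition}
Called at $x$, a \emph{value oracle} with noise $\delta$ returns a number $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\delta$. A \emph{solution oracle} with noise $\delta$ returns a branch $\phi$, as a function on $\R^n$, with $|\phi(x)-f(x)|\le\delta$.
\end{definition}

The value oracle is the one in \cite{SDG}, and a solution oracle can simulate it. Our upper bounds allow the answers to depend measurably on the whole history. In our lower bounds the answer is a fixed function of $x$.

\begin{definition}
A \emph{method with budget $Q$} is a randomized procedure that knows the numerical parameters, learns about $\Phi$ only through at most $Q$ oracle calls, and outputs a point $\hat x\in\R^n$. The \emph{noise threshold} $\delta^*(Q)$ is the supremum of all $\delta$ for which some method with budget $Q$ ensures $\E\|\nabla f(\hat x)\|\le\eps$ for every problem of the given case and every oracle of the given type.
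\end{definition}

The Gaussian smoothing of $f$ is $f_\mu(x)=\E f(x+\mu u)$. For $\eta>0$ put $L(\eta)=L_\nu^{1/\nu}\eta^{1-1/\nu}$. The inequality $s^\nu\le1+s$ with $s=tL(\eta)/\eta$ gives
\begin{equation}\label{eq:linear}
L_\nu t^\nu\le\eta+L(\eta)\,t\qquad\text{for all }t\ge0.
\end{equation}
In this notation $\theta=\ell/L(\eps)$. Thus $\theta$ compares the curvature of the branches with the effective curvature of $f$ at accuracy $\eps$.

\subsection{Basic results}

The four lemmas of this subsection are proved in the Appendix. As in \cite{SDG}, we use a quadratic upper model with two constants,
\begin{equation}\label{eq:model}
f(x+z)\le f(x)+\la\nabla f(x),z\ra+\frac{A_1}{2}\|z\|^2+A_2\qquad\text{for all }x,z\in\R^n.
\end{equation}

\begin{lemma}\label{lem:model}
Under Assumption~\ref{as:holder}, inequality \eqref{eq:model} holds with $A_1=2L(\eta)$ and $A_2=\eta^2/(2L(\eta))$ for every $\eta>0$. A differentiable function satisfies \eqref{eq:model} with $A_1=\ell$ and $A_2=0$ if and only if it has a min-min representation as in Assumption~\ref{as:inner}.
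\end{lemma}

The next lemma is a version of the familiar fact that a non-negative smooth function has a small gradient wherever it is small.

\begin{lemma}\label{lem:self}
Let $D\ge0$ be continuously differentiable on $\R^n$, with $\|\nabla D(z)-\nabla D(z')\|\le\eta+\Lambda\|z-z'\|$ for all $z,z'$. Then $\|\nabla D(z)\|\le\eta+\sqrt{2\Lambda D(z)}$ for all $z$.
\end{lemma}

We apply it to the gap between $f$ and its upper model.

\begin{lemma}\label{lem:gap}
Suppose that Assumption~\ref{as:holder} and \eqref{eq:model} hold with $A_1,A_2\ge0$. Fix $x\in\R^n$ and $\eta>0$, and put
\[
B(z)=f(x)+\la\nabla f(x),z\ra+\frac{A_1}{2}\|z\|^2+A_2-f(x+z),\qquad
\Lambda=A_1+L(\eta),\qquad a=\frac{\eta^2}{2\Lambda}.
\]
Then:
\begin{itemize}
\item[(i)] $B\ge0$, and $\sqrt{B+a}$ is $\sqrt\Lambda$-Lipschitz;
\item[(ii)] $B(\lambda z)-2A_2\ge\lambda\,(B(z)-2A_2)$ for all $z$ and all $\lambda\ge1$.
\end{itemize}
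\end{lemma}

Finally, we need two estimates for the best of $K$ Gaussian samples.

\begin{lemma}\label{lem:gauss}
Let $K\ge2$ and $\kappa=\ln K$.
\begin{itemize}
\item[(i)] For every $p\in\R^n$ we have $\E\min_{i\le K}\la p,u_i\ra\le-\frac12\sqrt\kappa\,\|p\|$.
\item[(ii)] If $\varphi\ge0$ is $\sigma$-Lipschitz and $V=\E\varphi(u)^2$, then
\[
\E\max_{i\le K}|\varphi(u_i)^2-V|\le6\sigma\sqrt{\kappa V}+9\kappa\sigma^2.
\]
\end{itemize}
\end{lemma}

\section{Convergence rate analysis}\label{sec:upper}

Fix an integer $K\ge2$ with $\kappa=\ln K\le n$, and two lengths $0<h\le\mu$. Starting from $x_0=0$, draw fresh vectors $u_1,\dots,u_K$ at every step and set
\begin{equation}\label{eq:process}
x_{k+1}=x_k+h\,u_{i^*},\qquad i^*\in\operatorname*{arg\,min}_{i\le K}\ \tilde f(x_k+\mu u_i).
\end{equation}
After $N$ steps, output a point $\hat x$ chosen uniformly from $x_0,\dots,x_{N-1}$. The process makes $NK$ oracle calls and uses only comparisons of the answers.

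For min-min problems the probes may lie far outside the region in which $\nabla f$ is close to $\nabla f(x_k)$. The step is useful nevertheless, for one of two reasons. If the gap $B$ is small at the probes, then by Lemma~\ref{lem:gap}(i) it fluctuates little, and the comparisons are governed by $\nabla f(x_k)$. If the gap is large, then by Lemma~\ref{lem:gap}(ii) it grows along rays, and a Gaussian step decreases $f_\mu$ in expectation whichever of the $K$ directions is selected. The following lemma combines the two effects.

\begin{lemma}\label{lem:main}
Suppose that Assumption~\ref{as:holder} and \eqref{eq:model} hold with $A_1,A_2\ge0$. Let $\eta>0$ and $\Lambda=A_1+L(\eta)$. With any value oracle with noise $\delta$, the process \eqref{eq:process} satisfies
\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat x)\|\le
\frac{2\Delta+A_1n\mu^2+2A_2}{Nh\sqrt\kappa}+26\eta+\frac{4\delta}{\mu\sqrt\kappa}
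+\frac{32A_1nh}{\sqrt\kappa}+\frac{4A_2h}{\mu^2\sqrt\kappa}+\frac{800\sqrt\kappa\,\Lambda\mu^2}{h}.
\end{equation}
\end{lemma}

\begin{proof}
All expectations below are finite, because $f$ grows at most quadratically and the iterates have all moments. Condition on the history up to $x=x_k$. Let $p=\nabla f(x)$ and $u^*=u_{i^*}$, and take $B$ and $a$ from Lemma~\ref{lem:gap}. Define
\[
b(z)=\E B(z+\mu u),\qquad b_0=b(0),\qquad b_1=\E\,b(hu).
\]
Averaging the definition of $B$ gives the identity
\begin{equation}\label{eq:identity}
f_\mu(x+z)-f_\mu(x)=\la p,z\ra+\frac{A_1}{2}\|z\|^2-b(z)+b_0.
\end{equation}

\emph{Growth of the gap.} We have $b_1=\E B(\lambda\mu u)$ with $\lambda=\sqrt{1+h^2/\mu^2}$. Lemma~\ref{lem:gap}(ii) gives $b_0-b_1\le(1-\lambda^{-1})(2A_2-b_1)$. Since $w/4\le1-(1+w)^{-1/2}\le w/2$ for $w\in[0,1]$, it follows that
\begin{equation}\label{eq:growth}
b_0-b_1\le\frac{h^2}{\mu^2}\Big(A_2-\frac{b_1}{4}\Big),\qquad\text{and in particular}\quad b_0\le b_1+A_2.
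\end{equation}

\emph{Fluctuations.} Put
\[
M_1=\max_i\big|\|u_i\|^2-n\big|,\qquad M_2=\max_i|B(\mu u_i)-b_0|,\qquad M_3=\max_i|b(hu_i)-b_1|.
\]
The quantity $\sqrt{b(z)+a}$ is the $L^2$ norm of $\sqrt{B(z+\mu u)+a}$. By Lemma~\ref{lem:gap}(i) and the triangle inequality, it is $\sqrt\Lambda$-Lipschitz in $z$. Apply Lemma~\ref{lem:gauss}(ii) to the functions $\|u\|$, $\sqrt{B(\mu u)+a}$ and $\sqrt{b(hu)+a}$, and use $\kappa\le n$. This gives
\begin{equation}\label{eq:fluct}
\begin{aligned}
\E M_1&\le15\sqrt{\kappa n},\\
\E M_2&\le6\mu\sqrt{\kappa\Lambda(b_0+a)}+9\kappa\Lambda\mu^2,\\
\E M_3&\le6h\sqrt{\kappa\Lambda(b_1+a)}+9\kappa\Lambda h^2.
\end{aligned}
\end{equation}

\emph{The selected direction.} For every $i$ we have $f(x+\mu u^*)\le f(x+\mu u_i)+2\delta$. Expressing both sides through $B$ and dividing by $\mu$, we get
\[
\la p,u^*\ra\le\min_i\la p,u_i\ra+\frac{2\delta}{\mu}+A_1\mu M_1+\frac{2M_2}{\mu}.
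\]
Also $\|u^*\|^2\le n+M_1$ and $b(hu^*)\ge b_1-M_3$. Substitute $z=hu^*$ in \eqref{eq:identity}, take expectations, and use Lemma~\ref{lem:gauss}(i), \eqref{eq:growth}, \eqref{eq:fluct} and $h\le\mu$. We obtain
\begin{align*}
\E f_\mu(x_{k+1})-f_\mu(x)\le{}&-\frac{h\sqrt\kappa}{2}\|p\|+\frac{2h\delta}{\mu}
+15A_1h\mu\sqrt{\kappa n}+8A_1nh^2+27\kappa\Lambda\mu^2\\
&+h\sqrt{\kappa\Lambda}\,\big(18\sqrt{b_1}+18\sqrt a+12\sqrt{A_2}\big)
+\frac{h^2}{\mu^2}\Big(A_2-\frac{b_1}{4}\Big).
\end{align*}
The unknown quantity $b_1$ cancels, because
\[
18h\sqrt{\kappa\Lambda b_1}\le\frac{h^2b_1}{4\mu^2}+324\kappa\Lambda\mu^2.
\]
The other mixed terms satisfy $18h\sqrt{\kappa\Lambda a}\le13h\sqrt\kappa\,\eta$ and
\[
12h\sqrt{\kappa\Lambda A_2}\le\frac{A_2h^2}{\mu^2}+36\kappa\Lambda\mu^2,\qquad
15A_1h\mu\sqrt{\kappa n}\le8A_1nh^2+8\kappa\Lambda\mu^2.
\]
Therefore
\[
\E f_\mu(x_{k+1})-f_\mu(x)\le-\frac{h\sqrt\kappa}{2}\|p\|+13h\sqrt\kappa\,\eta+\frac{2h\delta}{\mu}
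+16A_1nh^2+\frac{2A_2h^2}{\mu^2}+400\kappa\Lambda\mu^2.
\]
Take full expectations and sum over $k<N$. We have $f_\mu\ge\inf f$, and \eqref{eq:model} gives $f_\mu(0)\le f(0)+A_1n\mu^2/2+A_2$. Division by $Nh\sqrt\kappa/2$ yields \eqref{eq:rate}.
\end{proof}

\subsection{Min-min problems with a value oracle}

\begin{theorem}\label{thm:minmin}
Consider the min-min case of Assumptions~\ref{as:holder} and~\ref{as:inner}, with $\theta\le1$ and $\Delta\ge\eps^2/\ell$. Let $K\ge2$ and $\kappa=\ln K\le n$. Suppose that the value oracle has noise
\begin{equation}\label{eq:noise}
\delta\le c\,\frac{\eps^2}{\ell}\Big(\frac\kappa n+\sqrt{\frac{\kappa\theta}{n}}\Big)
\end{equation}
with sufficiently small $c$. Then the process \eqref{eq:process} with
\[
h=\frac{\eps\sqrt\kappa}{160\,\ell n},\qquad
\mu=\max\Big\{h,\frac{20\delta}{\eps\sqrt\kappa}\Big\},\qquad
N=\Big\lceil\frac{2400\,n\ell\Delta}{\kappa\eps^2}\Big\rceil
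\]
ensures $\E\|\nabla f(\hat x)\|\le\eps$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:model}, inequality \eqref{eq:model} holds with $A_1=\ell$ and $A_2=0$. The parameters are chosen so that
\begin{equation}\label{eq:fifths}
\frac{3\Delta}{Nh\sqrt\kappa}\le\frac\eps5,\qquad
\frac{4\delta}{\mu\sqrt\kappa}\le\frac\eps5,\qquad
\frac{32\ell nh}{\sqrt\kappa}=\frac\eps5.
\end{equation}

Suppose first that $\mu=h$. Then $x_{k+1}$ is the selected probe. With $M_1$ as in the previous proof,
\[
f(x_{k+1})\le\min_if(x_k+hu_i)+2\delta\le f(x_k)+h\min_i\la\nabla f(x_k),u_i\ra+\frac{\ell h^2}{2}(n+M_1)+2\delta.
\]
Take expectations, use Lemma~\ref{lem:gauss}, and sum over $k$. By \eqref{eq:fifths},
\[
\E\|\nabla f(\hat x)\|\le\frac{2\Delta}{Nh\sqrt\kappa}+\frac{4\delta}{h\sqrt\kappa}+\frac{16\ell nh}{\sqrt\kappa}\le\eps.
\]

Now suppose that $\mu>h$, that is, $\delta>\eps^2\kappa/(3200\,\ell n)$. If $c\le1/6400$, the first term on the right of \eqref{eq:noise} is less than $\delta/2$. Hence $\delta\le2c(\eps^2/\ell)\sqrt{\kappa\theta/n}$. Take $\eta=\eps/130$. Then $\Lambda=\ell+L(\eta)\le(1+130^{1/\nu-1})\ell/\theta$, so for small $c$,
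\[
\delta\le\frac{\eps^2\sqrt\kappa}{16000\sqrt{n\ell\Lambda}},\qquad\text{and hence}\qquad
\mu\le\frac{\eps}{800\sqrt{n\ell\Lambda}}.
\]
The last term of \eqref{eq:rate} equals $128000\,n\ell\Lambda\mu^2/\eps$, which is at most $\eps/5$. Moreover, $26\eta=\eps/5$ and $\ell n\mu^2\le\eps^2/\ell\le\Delta$. By \eqref{eq:fifths}, each of the five non-zero terms of \eqref{eq:rate} is at most $\eps/5$.
\end{proof}

The parameters do not involve $\nu$ or $L_\nu$, which are seldom known for a value function. For $K=2$ the number of calls is $O(n\ell\Delta/\eps^2)$, the same order as in \cite{NS} for a smooth function without noise. In the case $\mu=h$ the proof does not use H\"older continuity.

\subsection{Min-max problems and the solution oracle}

The other three cases need no further ideas. Part (a) below applies Lemma~\ref{lem:main} with the generic upper model, and part (b) is the standard inexact gradient method. Recall that $\eps^2/L(\eps)=\theta\eps^2/\ell$.

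\begin{theorem}\label{thm:other}
Let Assumption~\ref{as:holder} hold, and let $c$ be sufficiently small.
\begin{itemize}
\item[(a)] Let $\Delta\ge\eps^2/L(\eps)$, $K\ge2$ and $\kappa=\ln K\le n$. If the value oracle has noise $\delta\le c\sqrt{\kappa/n}\,\eps^2/L(\eps)$, then the process \eqref{eq:process} with suitable $h$ and $\mu$ ensures $\E\|\nabla f(\hat x)\|\le\eps$ after at most $CnL(\eps)\Delta/(\kappa\eps^2)$ steps.
\item[(b)] Let Assumption~\ref{as:inner} hold with $\theta\le1$. If the solution oracle has noise $\delta\le c\,\theta\eps^2/\ell$, then a point with $\|\nabla f\|\le\eps$ can be found with $1+8\ell\Delta/\eps^2$ calls in the min-min case, and with $1+CL(\eps)\Delta/\eps^2$ calls in the min-max case.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\eta=\eps/2500$ and $L=L(\eta)$. By Lemma~\ref{lem:model} we may take $A_1=2L$, $A_2=\eta^2/(2L)$ and $\Lambda=3L$. Choose
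\[
\mu=\frac{\eta}{L\sqrt n},\qquad h=\frac{\eta\sqrt\kappa}{Ln}\le\mu,\qquad N=\Big\lceil\frac{5nL\Delta}{4\kappa\eta^2}\Big\rceil.
\]
We have $\eta^2/L\le\eps^2/L(\eps)\le\Delta$, and $\delta\le\sqrt{\kappa/n}\,\eta^2/L$ for small $c$. The six terms of \eqref{eq:rate} are then at most $4\eta$, $26\eta$, $4\eta$, $64\eta$, $2\eta$ and $2400\eta$. These sum to $\eps$.

(b) Put $\eta=\eps/8$ and $\Lambda=\ell+L(\eta)\le C\ell/\theta$. Let $\phi$ be the branch returned at $x$, and let $g=\nabla\phi(x)$. One of the functions $\pm(\phi-f)$ is non-negative everywhere and at most $\delta$ at $x$. For small $c$, inequality \eqref{eq:linear} and Lemma~\ref{lem:self} give
\[
\|g-\nabla f(x)\|\le\eta+\sqrt{2\Lambda\delta}\le\eps/4.
\]
If $\|g\|\le3\eps/4$, output $x$. Otherwise $\la\nabla f(x),g/\|g\|\ra\ge\eps/2$, and we move to $x-tg/\|g\|$. In the min-min case, the choice $t=\eps/(2\ell)$ decreases $f$ by at least $\eps^2/(8\ell)$, by Lemma~\ref{lem:model}. In the min-max case, \eqref{eq:linear} shows that $f$ decreases by at least $t\eps/2-t\eta-L(\eta)t^2/2$. For $t=\eps/(4L(\eta))$ this equals $\eps^2/(16L(\eta))$. The total decrease is at most $\Delta$.
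\end{proof}

\section{Lower bounds}\label{sec:lower}

All the lower bounds use the hiding principle of \cite{RL,JLGJ} in the following form.

\begin{lemma}\label{lem:hide}
Consider a random problem, together with a default oracle answer at each point that does not depend on the problem. Suppose that for every fixed $x$:
\begin{itemize}
\item the default answer at $x$ is illegal with probability at most $1/(10Q)$;
\item $\|\nabla f(x)\|\ge\gamma$ with probability at least $\beta$.
\end{itemize}
Then for every method with budget $Q$ there are a realization of the problem and a legal oracle such that $\PP(\|\nabla f(\hat x)\|\ge\gamma)\ge\beta-0.1$.
\end{lemma}

\begin{proof}
Let the oracle give the default answer when it is legal, and an exact answer otherwise. Fix the random seed of the method and run it on default answers. The resulting query points and output $\bar x$ do not depend on the problem. With probability at least $0.9$ all these answers are legal, and then the actual output is $\bar x$. So the event in the statement has probability at least $\beta-0.1$ for every seed. Averaging over the seed and applying Fubini's theorem gives the required realization.
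\end{proof}

\subsection{Min-min problems}

We need a min-min function that is almost constant at a typical point and yet has a large gradient there. The distance to a Poisson process in $\R^k$ has this property. Its gradient has norm one, but it fluctuates only by $O(1/k)$ around $1$, because the volume of a ball grows as the $k$-th power of its radius. The same extreme-value effect underlies the random energy model \cite{Der}. We make the function differentiable by the regularization of Lasry and Lions \cite{LL}.

\begin{lemma}\label{lem:poisson}
For every $k\ge1$ there is a random function $G:\R^k\to[0,\frac12]$, whose law is invariant under translations, with the following properties.
\begin{itemize}
\item[(i)] The function $G(x)-\|x\|^2$ is concave, $\|\nabla G\|\le1$, and $\nabla G$ is $400k$-Lipschitz.
\item[(ii)] For every $x$ and $s\ge0$ we have $\PP\big(k(\frac12-G(x))>s\big)\le4e^{-s}$.
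\item[(iii)] For every $x$ we have $\PP\big(\|\nabla G(x)\|\ge\frac1{100}\big)\ge0.9$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi$ be a homogeneous Poisson process in $\R^k$ with an average of four points in a unit ball. Let $d_1(x)\le d_2(x)$ be the distances from $x$ to its two nearest points. Put $\tau=1/(400k)$ and
\[
G_0(x)=\tfrac12\min\{d_1(x),1\}^2,\qquad
G(x)=\max_z\Big\{G_0(z)-\frac{\|x-z\|^2}{2\tau}\Big\}.
\]
Then $0\le G_0\le G\le\frac12$.

(i) The function $G_0(z)-\frac12\|z\|^2$ is an infimum of concave functions, so it is concave. The quadratic form
\[
\frac{\|x-z\|^2}{\tau}+\frac{\|x\|^2}{1-\tau}-\|z\|^2
\]
is non-negative by the Cauchy--Schwarz inequality, and hence convex. It follows that
\[
G_0(z)-\frac{\|x-z\|^2}{2\tau}-\frac{\|x\|^2}{2(1-\tau)}
\]
is jointly concave in $(x,z)$. Maximization in $z$ preserves concavity, and $\tau\le\frac12$, so $G(x)-\|x\|^2$ is concave. The function $G(x)+\|x\|^2/(2\tau)$ is a supremum of affine functions, so it is convex. By Fact~\ref{fact:c11}, $\nabla G$ exists and is $1/\tau$-Lipschitz. Finally, $G_0$ is $1$-Lipschitz, and therefore so is $G(x)=\max_w\{G_0(x+w)-\|w\|^2/(2\tau)\}$.

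(ii) We have $\frac12-G(x)\le\frac12-G_0(x)\le(1-d_1(x))_+$, and
\[
\PP\big(d_1(x)<1-s/k\big)\le4(1-s/k)_+^k\le4e^{-s}.
\]

(iii) Let $t=4\tau=1/(100k)$, and consider the event
\[
\tfrac1{100}\le d_1(x)\le1-t,\qquad d_2(x)>d_1(x)+t.
\]
We have $\PP(d_1<\frac1{100})\le0.04$ and $\PP(d_1>1-t)=\exp(-4(1-t)^k)\le e^{-3.96}<0.02$. Conditionally on $d_1$, the points at distance greater than $d_1$ still form a Poisson process. When $d_1\le1-t$, the probability that one of them lies within distance $d_1+t$ is at most $4((d_1+t)^k-d_1^k)\le4kt=0.04$. So the event has probability at least $0.9$.

Let $z$ attain the maximum in the definition of $G(x)$. The function $G_0(z)-\|\cdot-z\|^2/(2\tau)$ touches $G$ from below at $x$. Hence $\nabla G(x)=(z-x)/\tau$, and $\|z-x\|\le\tau$ by (i). On the event above, $G_0=\frac12\|\cdot-y\|^2$ throughout the open ball of radius $2\tau$ around $x$, where $y$ is the point of $\Pi$ nearest to $x$. Optimality of $z$ then gives $z-y=(z-x)/\tau$. Thus $x-y=(1-\tau)\nabla G(x)$, and $\|\nabla G(x)\|\ge d_1(x)\ge\frac1{100}$.
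\end{proof}

A larger $k$ gives smaller fluctuations but a less regular gradient. The H\"older condition allows $k$ of order $1/\theta$. We therefore add about $n\theta$ independent copies on disjoint blocks of variables, or use a single copy if $n\theta<1$. The deviation of the sum from its mean gives the threshold for values. Its distance from its upper bound gives the threshold for solutions.

\begin{theorem}\label{thm:lowermin}
Let $\theta\le1$, $Q\ge2$ and $\Delta\ge C\eps^2/\ell$, with sufficiently large $C$. Suppose that
\[
\delta\ge C\frac{\eps^2}{\ell}\big(q+\sqrt{q\theta}\big)\ \text{ for the value oracle,}\qquad
\delta\ge C\frac{\eps^2}{\ell}(q+\theta)\ \text{ for the solution oracle.}
\]
Then for every method with budget $Q$ there are a min-min problem satisfying Assumptions~\ref{as:holder} and~\ref{as:inner} and an oracle with noise $\delta$ such that $\PP(\|\nabla f(\hat x)\|\ge2\eps)\ge0.7$. In particular, $\E\|\nabla f(\hat x)\|>\eps$.
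\end{theorem}

\begin{proof}
Put
\[
k=\min\{n,\lfloor1/\theta\rfloor\},\qquad m=\lfloor n/k\rfloor,\qquad
\ell'=600^{-1/\nu}\ell,\qquad \rho=\frac{600\eps}{\ell'\sqrt m}.
\]
Then $k\ell\le L(\eps)$, $mk\ge n/2$ and $m\le1+2n\theta$. Split the first $mk$ coordinates of $x$ into blocks $x^1,\dots,x^m\in\R^k$. With independent copies $G_1,\dots,G_m$ of the function in Lemma~\ref{lem:poisson}, define
\[
f(x)=\frac{\ell'\rho^2}{2}\sum_{i=1}^mG_i(x^i/\rho),\qquad
F=\frac{\ell'\rho^2m}{4}=\frac{90000\,\eps^2}{\ell'}.
\]

\emph{The assumptions hold.} We have $0\le f\le F\le\Delta$. By Lemma~\ref{lem:poisson}(i), $\|\nabla f\|\le300\eps$ and $\nabla f$ is $200k\ell'$-Lipschitz. So for $\|x-x'\|=t$,
\[
\|\nabla f(x)-\nabla f(x')\|\le600\min\{\eps,k\ell't\}\le600\,\eps^{1-\nu}(k\ell't)^\nu
=\eps^{1-\nu}(k\ell)^\nu t^\nu\le L_\nu t^\nu.
\]
The function $f(x)-\frac{\ell'}{2}\|x\|^2$ is concave. Hence \eqref{eq:model} holds with $A_1=\ell$ and $A_2=0$, and Lemma~\ref{lem:model} gives a min-min representation. We add the constant function $F$ to its branches, which does not change $f$.

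\emph{The gradient is large.} Fix $x$. By Lemma~\ref{lem:poisson}(iii) and Markov's inequality, with probability at least $0.8$ at least half of the blocks satisfy $\|\nabla G_i(x^i/\rho)\|\ge\frac1{100}$. In that case $\|\nabla f(x)\|\ge3\eps/\sqrt2>2\eps$.

\emph{The default answers are legal.} For the value oracle the default is $\bar f=\E f(x)$, which does not depend on $x$. For the solution oracle it is the constant branch $F$. If $q=1$, then $\delta\ge F$ and both defaults are always legal. Otherwise $\ln Q=qn$. Write
\[
f(x)=F-\frac{2F}{mk}\sum_{i=1}^mX_i,\qquad X_i=k\big(\tfrac12-G_i(x^i/\rho)\big).
\]
The variables $X_i$ are independent and non-negative, with $\PP(X_i>s)\le4e^{-s}$ and hence $\E X_i\le4$. Since $qn\ge\ln2$, we have $m\le2n(q+\theta)$. Apply Fact~\ref{fact:bernstein} with $s=\ln(20Q)\le6qn$. With probability at least $1-1/(10Q)$,
\[
|f(x)-\bar f|\le\frac{CF}{n}\big(\sqrt{ms}+s\big)\le CF\big(q+\sqrt{q\theta}\big).
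\]
On the same event,
\[
0\le F-f(x)\le\frac{16Fm}{n}+|f(x)-\bar f|\le CF(q+\theta).
\]
So the relevant default is legal on this event, provided the constant in the theorem is large enough. Lemma~\ref{lem:hide} with $\gamma=2\eps$ and $\beta=0.8$ completes the proof.
\end{proof}

Taking $\nu=1$ and $L_1=n\ell$ gives $\theta=1/n$, and both levels become of order $q\eps^2/\ell$. Thus the case $\mu=h$ of Theorem~\ref{thm:minmin} is also sharp when no modulus of continuity is imposed on $\nabla f$.

\subsection{Min-max problems}

Here a convex instance suffices. It has a standard form, a radial function with a local tilt in a random direction; compare \cite{Log}.

\begin{theorem}\label{thm:lowermax}
Let $\theta\le1$, $Q\ge2$ and $\Delta\ge C\eps^2/\ell$, with sufficiently large $C$. Suppose that $\delta\ge C\theta\sqrt q\,\eps^2/\ell$ for the value oracle, or $\delta\ge C\theta\eps^2/\ell$ for the solution oracle. Then for every method with budget $Q$ there are a min-max problem satisfying Assumptions~\ref{as:holder} and~\ref{as:inner} and an oracle with noise $\delta$ such that $\E\|\nabla f(\hat x)\|>\eps$.
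\end{theorem}

\begin{proof}
Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For $\|v\|\le1$, the gradient and the Hessian of $\la v,x\ra\chi(\|x\|^2)$ are bounded in norm by an absolute constant $C_0\ge1$. Put $c_0=1/(5C_0)$ and
\[
\Psi_v(x)=\sqrt{1+\|x\|^2}-c_0\la v,x\ra\chi(\|x\|^2).
\]
The Hessian of the first term is at least $2^{-3/2}I$ on the unit ball, so $\Psi_v$ is convex. Its gradient and Hessian have norm at most $2$. Let $\|v\|=1$. For $\|x\|\ge\frac12$ we have $\|\nabla\Psi_v(x)\|\ge\frac1{\sqrt5}-\frac15\ge c_0$. For $\|x\|<\frac12$ and $\la v,x\ra\le0$ we have $\la\nabla\Psi_v(x),-v\ra\ge c_0$.

Take $v$ uniform on $\{\pm n^{-1/2}\}^n$, and define
\[
f^v(x)=\frac{3\eps\rho}{c_0}\Psi_v(x/\rho),\qquad \rho=\Big(\frac{12}{c_0}\Big)^{1/\nu}\frac{\eps}{L(\eps)}.
\]
The gradients of $f^v$ at two points at distance $t$ differ by at most $(12\eps/c_0)\min\{1,t/\rho\}\le L_\nu t^\nu$. The initial gap is at most $3\eps\rho\le C\theta\eps^2/\ell\le\Delta$. The function $f^v$ is the maximum of its tangent planes, so Assumption~\ref{as:inner} holds. For each fixed $x$, symmetry of $v$ gives $\|\nabla f^v(x)\|\ge3\eps$ with probability at least $\frac12$.

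Let $f^0$ be the function with $v=0$. The difference $f^v-f^0$ vanishes for $\|x\|\ge\rho$, and otherwise it is at most $3\eps|\la v,x\ra|\le3\eps\rho$ in absolute value. For the value oracle take the default $f^0(x)$. Hoeffding's inequality gives $\PP(|\la v,x\ra|>s\rho)\le2e^{-ns^2/2}$ for $\|x\|\le\rho$. So the default is illegal with probability at most $1/(10Q)$ once $\delta\ge C\eps\rho\sqrt q$.

For the solution oracle, add the tangent planes of $f^0-3\eps\rho$ to the branches. They lie below $f^v$, so the value function is unchanged. The default at $x$ is the added plane tangent at $x$. It is always legal if $\delta\ge6\eps\rho$.

In both cases Lemma~\ref{lem:hide} gives $\E\|\nabla f^v(\hat x)\|\ge0.4\cdot3\eps>\eps$ for some $v$.
\end{proof}

\subsection{The noise thresholds}

\begin{theorem}\label{thm:table}
Let $\nu\in(0,1]$, $n\ge1$, $\theta\le1$ and $\Delta\ge C\eps^2/\ell$, with sufficiently large $C$. Let $Q\ge(Cn\ell\Delta/\eps^2)^2$ in the min-min case, and $Q\ge(Cn\ell\Delta/(\theta\eps^2))^2$ in the min-max case. Then $\delta^*(Q)$ equals the corresponding entry of Table~\ref{tab:main}, up to a factor depending only on $\nu$.
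\end{theorem}

\begin{proof}
Theorems~\ref{thm:lowermin} and~\ref{thm:lowermax} bound $\delta^*(Q)$ from above. For the other direction take $K=\min\{\lfloor\sqrt Q\rfloor,2^n\}$, so that $K\ge2$ and $q/4\le\kappa/n\le1$. Theorems~\ref{thm:minmin} and~\ref{thm:other}(a) need at most $\sqrt Q$ steps, and hence at most $Q$ calls. This gives both entries for the value oracle. For the solution oracle, Theorem~\ref{thm:other}(b) attains the level $c\,\theta\eps^2/\ell$ in both cases. In the min-min case we may instead run Theorem~\ref{thm:minmin} on the values of the returned branches, which attains $c\,q\eps^2/\ell$. The larger of these two levels is at least half their sum.
\end{proof}

\section{Conclusion}

We have determined the inner accuracy needed to find a stationary point of a value function with H\"older-continuous gradient. Table~\ref{tab:main} lists the results. With values only, a min-min problem admits an error larger than a min-max problem by a factor of order $\theta^{-1/2}+\sqrt q/\theta$. For $\nu<1$ this factor tends to infinity as $\eps\to0$. Once the budget reaches the polynomial size in Theorem~\ref{thm:table}, it enters the order of each threshold only through $q$.

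\begin{table}[h]
\centering
\caption{Order of the noise threshold $\delta^*(Q)$ under the conditions of Theorem~\ref{thm:table}, with $\theta$ and $q$ from \eqref{eq:thetaq}. The last column gives the number of calls with which the process \eqref{eq:process}, for $K=2$, attains the value-oracle level with $q$ replaced by $1/n$.}
\label{tab:main}
\medskip
\begin{tabular}{lccc}
\toprule
Problem & Value oracle & Solution oracle & Calls for $K=2$\\
\midrule
min-min & $\dfrac{\eps^2}{\ell}\big(q+\sqrt{q\theta}\big)$ & $\dfrac{\eps^2}{\ell}(q+\theta)$ & $O\Big(\dfrac{n\ell\Delta}{\eps^2}\Big)$\\[3mm]
min-max & $\dfrac{\eps^2}{\ell}\,\theta\sqrt q$ & $\dfrac{\eps^2}{\ell}\,\theta$ & $O\Big(\dfrac{n\ell\Delta}{\theta\eps^2}\Big)$\\
\bottomrule
\end{tabular}
\end{table}

Two questions remain open. We do not know the min-min threshold when the branches themselves have only H\"older-continuous gradients. Our lower bounds also concern methods that see $\Phi$ only through the inner solver, and direct access to a structured $\Phi$ may permit larger errors.

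\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:model}--\ref{lem:gauss}}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Integrating \eqref{eq:linear} along a segment gives
\[
f(x+z)-f(x)-\la\nabla f(x),z\ra\le\eta\|z\|+\frac{L(\eta)}{2}\|z\|^2\le L(\eta)\|z\|^2+\frac{\eta^2}{2L(\eta)}.
\]
Now let $f$ be a differentiable min-min function, and let $\phi$ be a branch attaining the minimum at $x$. Then $\phi\ge f$ with equality at $x$, so $\nabla\phi(x)=\nabla f(x)$. Hence
\[
f(x+z)\le\phi(x+z)\le f(x)+\la\nabla f(x),z\ra+\frac\ell2\|z\|^2.
\]
Conversely, suppose that this inequality holds for all $x$ and $z$. The branches
\[
\Phi(x,y)=f(y)+\la\nabla f(y),x-y\ra+\frac\ell2\|x-y\|^2,\qquad y\in\R^n,
\]
have $\ell$-Lipschitz gradients and lie above $f$, and $\Phi(x,x)=f(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Let $g=\|\nabla D(z)\|$. We may assume $g>\eta$. A step of length $t$ against the gradient gives
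\[
0\le D(z)-t(g-\eta)+\frac{\Lambda t^2}{2}.
\]
The choice $t=(g-\eta)/\Lambda$ yields $(g-\eta)^2\le2\Lambda D(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
(i) The inequality $B\ge0$ is \eqref{eq:model}. By \eqref{eq:linear}, Lemma~\ref{lem:self} applies to $B$, and
\[
\|\nabla B\|^2\le2\eta^2+4\Lambda B=4\Lambda(B+a).
\]
So the gradient of $\sqrt{B+a}$ has norm at most $\sqrt\Lambda$.

(ii) Apply \eqref{eq:model} at the point $x+z$ with displacement $-z$. It gives
\[
-\la\nabla f(x+z),z\ra\ge f(x)-f(x+z)-\frac{A_1}{2}\|z\|^2-A_2.
\]
Therefore
\[
\la\nabla B(z),z\ra=\la\nabla f(x),z\ra+A_1\|z\|^2-\la\nabla f(x+z),z\ra\ge B(z)-2A_2.
\]
The derivative of $\lambda\mapsto(B(\lambda z)-2A_2)/\lambda$ equals
\[
\lambda^{-2}\big(\la\nabla B(\lambda z),\lambda z\ra-B(\lambda z)+2A_2\big),
\]
which is non-negative by the previous inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
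(i) By symmetry it suffices to show that $\E\max_{i\le K}Z_i\ge\frac12\sqrt\kappa$ for independent standard normal variables $Z_i$. Let $j=\lfloor\log_2K\rfloor$, so that $j\ge0.9\kappa$. With independent standard normal $g_1,\dots,g_j$, put $W_\omega=(2j)^{-1/2}\sum_i\omega_ig_i$ for $\omega\in\{\pm1\}^j$. Then $\E(W_\omega-W_{\omega'})^2\le2$, and Fact~\ref{fact:sf} gives
\[
\E\max_{i\le K}Z_i\ge\E\max_\omega W_\omega=\sqrt{j/\pi}\ge\tfrac12\sqrt\kappa.
\]

(ii) Let $Y_i=\varphi(u_i)-\E\varphi(u)$. By Fact~\ref{fact:gauss} and the union bound,
\[
\E\max_iY_i^2\le\int_0^\infty\min\big\{1,2Ke^{-t/(2\sigma^2)}\big\}\,dt=2\sigma^2\big(\ln(2K)+1\big)\le7\kappa\sigma^2.
\]
We have $\varphi(u_i)^2-V=2Y_i\,\E\varphi(u)+Y_i^2-\operatorname{Var}\varphi(u)$. Here $0\le\E\varphi(u)\le\sqrt V$ and $\operatorname{Var}\varphi(u)\le\sigma^2\le2\kappa\sigma^2$. So the expected maximum is at most $2\sigma\sqrt{7\kappa V}+9\kappa\sigma^2$, and $2\sqrt7\le6$.
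\end{proof}

\subsection{External results}

\begin{fact}[Gaussian concentration and the Poincar\'e inequality \cite{BLM}]\label{fact:gauss}
If $\varphi:\R^n\to\R$ is $\sigma$-Lipschitz, then $\operatorname{Var}\varphi(u)\le\sigma^2$ and $\PP(|\varphi(u)-\E\varphi(u)|>t)\le2e^{-t^2/(2\sigma^2)}$ for all $t>0$.
\end{fact}

\begin{fact}[Sudakov--Fernique inequality \cite{Ver}]\label{fact:sf}
Let $(W_i)$ and $(Z_i)$ be centered Gaussian vectors with the same finite index set. If $\E(W_i-W_j)^2\le\E(Z_i-Z_j)^2$ for all $i,j$, then $\E\max_iW_i\le\E\max_iZ_i$.
\end{fact}

\begin{fact}[Bernstein's inequality for sub-exponential variables \cite{Ver}]\label{fact:bernstein}
There is an absolute constant $C$ with the following property. Let $X_1,\dots,X_m$ be independent, with $\PP(|X_i|>t)\le4e^{-t}$ for all $t\ge0$. Then for every $s>0$,
\[
\PP\Big(\Big|\sum_{i=1}^m(X_i-\E X_i)\Big|>C\big(\sqrt{ms}+s\big)\Big)\le2e^{-s}.
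\]
\end{fact}

\begin{fact}[{\cite[Section 3.3]{CS}}]\label{fact:c11}
If $G+\frac M2\|\cdot\|^2$ is convex and $G-\frac M2\|\cdot\|^2$ is concave on $\R^k$, then $G$ is differentiable and $\nabla G$ is $M$-Lipschitz.
\end{fact}

\end{document}
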